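# Fast or Slow is Undecidable: from Saddle Points to the Consensus Time of Agent-based Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Many agent-based models obey a dichotomy: depending on a parameter, $n$ agents settle either in $O(n\log n)$ steps or only after exponentially many. When the mean-field flow is gradient-like with hyperbolic fixed points, the work of Schoenebeck and Yu reads off the side of the dichotomy from those fixed points. We ask which dichotomies are possible without that structure.

Consider finite-state opinion dynamics in which one agent updates after observing one other, with transition probabilities that are affine in a parameter $\theta\in[0,1]$ and have rational coefficients. Let $O\subseteq[0,1]$. We prove that some such dynamics has worst-case expected consensus time $e^{\Theta(n)}$ on $O$, and uniformly $\Theta(n\log n)$ off $O$, if and only if $O$ is effectively open. In particular, for one fixed dynamics, no algorithm can tell from a rational $\theta$ which case holds.

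We realize the same phase diagrams in two other settings. The first is the time until a strategy dies out under imitation, in multi-population games with polynomial payoffs. The second is the time to leave a cube under any bounded nondegenerate noise, for a polynomial drift whose only fixed point is a hyperbolic saddle.

## 1 Introduction

When $n$ agents update one at a time, the vector of population frequencies makes small random steps,

$$X(k+1)=X(k)+\frac1n\big(f(X(k))+U(k+1)\big),\tag{SP}$$

with a drift $f$ and a centered noise $U$. The standard way to study such a process is through its mean field,

$$\dot x=f(x).\tag{ODE}$$

The hope is that (ODE), a finite object that does not involve $n$, tells us how the running time of (SP) grows with $n$.

Schoenebeck and Yu [22] carried this out for gradient-like flows with hyperbolic fixed points. Nondegenerate noise moves the process past each saddle in $O(n\log n)$ steps, while an attracting fixed point holds it for exponentially many. For majority-like dynamics on two communities they deduced a dichotomy with a single threshold in the strength of the communities. For polynomial drifts their criterion is even an algorithm, since the existence of an attracting hyperbolic fixed point in a given cube is a first-order statement about real numbers.

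Agents with memory, and agents who play general games, need not have a gradient-like mean field. Is there a criterion for them too? And which sets of parameters can make up the slow side of a dichotomy?

**Our results.** There is no algorithmic criterion, and for dichotomies with a uniform constant on the fast side we answer the second question exactly. Call $O\subseteq[0,1]$ *effectively open* if an algorithm can list open intervals with rational endpoints whose union meets $[0,1]$ in $O$. For every such set we construct a polynomial drift $f_\theta$ whose only fixed point is a hyperbolic saddle (Theorem 4.1). Under any bounded noise with uniformly positive covariance, the process behaves as follows.

- If $\theta\notin O$, it leaves a fixed cube in expected time $O(n\log n)$, from every initial state.
- If $\theta\in O$, it stays in the cube for exponentially long with high probability, from an open set of initial states.

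It is known that polynomial differential equations can simulate Turing machines. Two obstacles separate that fact from our theorem. Noise can destroy an exact simulation within $O(n\log n)$ steps. Moreover, the fast bound must hold from every initial state, including corrupted states in which the machine appears to have halted.

We deal with both by using a cycle of saddle points as a clock. On each lap the system erases its memory and restarts a search for an interval that contains $\theta$. A longer lap gives a longer search and an exponentially more accurate erasure. Failure lengthens the next lap, and success shortens it. If the search can succeed, the laps stay bounded and the process is trapped. If it cannot, the laps grow to order $n\log n$ steps, which is enough for an unstable direction to amplify the noise.

**Evolutionary game theory:** We consider imitation dynamics in games with several populations, two actions per population and polynomial payoffs. Every effectively open set occurs as the set of parameters at which all strategies can coexist for exponentially long. At all other parameters, some strategy dies out in expected time $O(n\log n)$ (Theorem 6.1).

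**Opinion formation dynamics:** We consider finite-state agents who observe one random agent per update, with rational transition tables mixed in proportion $\theta$. A set is the slow phase of a dichotomy with a uniform constant in the fast phase if and only if it is effectively open (Theorem 7.2). Hence the dichotomy is undecidable for one fixed dynamics. Another dynamics has a single threshold, which is an uncomputable number. A third is slow at every computable parameter, yet fast for more than 99% of all parameters.

## 2 Related Work

**Mean-field and stochastic processes:** The approximation of (SP) by (ODE), and the fact that attractors hold the process for exponentially long, are classical [7, 15]. Fast-or-slow dichotomies for majority-like rules on two communities appear in [22, 23], and Mossel [19] studies consensus times for monotone rules. Our clock is the familiar attracting heteroclinic cycle, whose laps lengthen geometrically [16]. The effect of noise on such cycles is studied in [5, 24]. Our Lemma 4.6 is a scalar version of the escape argument of [22], with a varying rate.

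**Computation by dynamical systems:** Polynomial differential equations simulate Turing machines [17], also on compact manifolds [13] and within replicator dynamics [1]. Those results concern reachability from designated initial states. Our searcher uses the method of Richardson [21], as developed in [18], and alternating between two vector fields by a clock goes back to Branicky [10].

The closest results that we know are the following. Asarin and Bouajjani [3] show that reachability under arbitrarily small adversarial perturbations is undecidable for piecewise affine and hybrid systems. Blondel et al. [8] show that global stability of saturated linear systems is undecidable. In the other direction, Braverman, Grigo and Rojas [11] show that a fixed amount of noise makes invariant measures computable. In our finite-state models, too, the expected time is computable for each $n$. It is the growth in $n$ that is undecidable.

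**Population protocols:** Protocols with a leader can simulate register machines [2], and protocols can take exponential time to converge [4]. Blondin, Esparza and Kučera [9] give an algorithm that derives upper bounds on expected termination times. Corollary 7.3 shows that no sound method of this kind can certify all fast instances of our model. Convergence of deterministic majority dynamics on a given directed network is PSPACE-complete [14], but there the population is part of the input.

**Phase diagrams:** Uncomputable phase diagrams and thresholds are known for quantum spin lattices [6, 20], and they suggested the form of Corollary 7.3. Those constructions store the computation in an unbounded lattice. A well-mixed population has no such space, only a fixed number of noisy frequencies.

## 3 Preliminaries

Following [22], we call (SP) a *$1/n$-step $D$-bounded process with $f$* if it is adapted to a filtration $\mathcal F(k)$, with $\mathbb E[U(k+1)\mid\mathcal F(k)]=0$ and $\|U(k+1)\|\le D$. For the applications we allow a speed $\mu$, with $1/\mu\in\mathbb N$, and an adapted error $e(k)$:

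$$X(k+1)=X(k)+\frac\mu n\big(F(X(k))+e(k)\big)+\frac1nU(k+1).\tag{1}$$

One unit of mean-field time then consists of $\nu=n/\mu$ steps.

### 3.1 Dynamical systems

**Definition 3.1.** A *$\delta$-orbit* of $F$ is a Lipschitz path with $\|\dot x-F(x)\|\le\delta$ almost everywhere. It *tracks* $X$ on $[0,T]$ if $\|x(t)-X(\lfloor\nu t\rfloor)\|\le\delta$ there. A point $x^*$ is *trapped* in a set $B$ if, for some $\delta>0$, every $\delta$-orbit that starts within $\delta$ of $x^*$ stays in $B$.

We use each vector field only on a cube, and extend it outside so that it is bounded and Lipschitz. The next lemma is standard, and is proved in Appendix A.

**Lemma 3.2 (Tracking).** *Let $X$ satisfy (1), with $\mu$ fixed.*

1. *If $\sup_k\mathbb E\|e(k)\|=O(n^{-1/2})$, then for every $C$, with probability $1-o(1)$, an $n^{-1/3}$-orbit tracks $X$ on $[0,C\log n]$.*
2. *Let $\delta>0$. For all small enough $c>0$ and large $n$, the following holds with probability at least $1-e^{-cn}$. Either $\|e(k)\|>\delta/2$ for some $k\le\nu e^{cn}$, or a $\delta$-orbit tracks $X$ on $[0,e^{cn}]$.*

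We also use time changes. If $\rho(x)\ge\rho_0>0$, then a $\delta$-orbit of $\rho f$, reparametrized by $\int\rho\,dt$, is a $(\delta/\rho_0)$-orbit of $f$.

### 3.2 Computability

We need one deep result, due to Davis, Putnam, Robinson and Matiyasevich.

**Theorem 3.3 ([18]).** *For every computably enumerable set $S\subseteq\mathbb Z^3$ there is an integer polynomial $W$ such that $(a,b,c)\in S$ if and only if $W(a,b,c,\mathbf m)=0$ for some integer vector $\mathbf m$.*

### 3.3 Notations

We write $Q_a$ for the cube $\{\|x\|_\infty\le a\}$ in any dimension, and $\|\cdot\|$ for the Euclidean norm. A *polynomial family* is a map that is polynomial in $(\theta,x)$ with rational coefficients. Throughout, $O\subseteq[0,1]$ is a fixed effectively open set, except in the converse part of Theorem 7.2. Constants may depend on $O$. In statements about $\theta\notin O$, they never depend on $\theta$.

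## 4 Main results

Let $T_e$ be the first step at which $X$ is outside $Q_{5/4}$.

**Theorem 4.1 (Exit times).** *There are a dimension $d$ and a polynomial family $f_\theta$ on $\mathbb R^d$, whose only fixed point is a hyperbolic saddle at $0$, with the following property. Fix $D,\alpha>0$. Let $X$ be a $1/n$-step $D$-bounded process with $f_\theta$ such that $\operatorname{Cov}[U(k+1)\mid\mathcal F(k)]\succeq\alpha I$.*

1. *There is $C$ such that $\mathbb E[T_e]\le Cn\log n$ for all $\theta\notin O$, all initial states and all large $n$.*
2. *For every $\theta\in O$ there are $c>0$ and a ball of initial states from which $\Pr[T_e>e^{cn}]\ge1-e^{-cn}$ for all large $n$.*

The drift has four parts. A *searcher* looks for evidence that $\theta\in O$. A *clock* restarts the searcher and reacts to its output. Two *timers* amplify the noise when the clock lingers. A *rotor* removes all fixed points but one. The lemmas of this section are proved in Appendix B.

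### 4.1 The searcher

**Lemma 4.2.** *There is a polynomial family $P_\theta$ on some $\mathbb R^{d_0}$, whose norm and Lipschitz constant on $Q_2$ are at most $0.01$, such that the solution of $\dot Y=P_\theta(Y)$, $Y(0)=0$, stays in $Q_1$ for all $t\ge0$. If $\theta\notin O$, then $|Y_1(t)|\le10^{-3}$ for all $t\ge 0$. If $\theta\in O$, then $Y_1(t)\to0.999$.*

The lemma describes a single orbit and claims no robustness. Robustness will come from the clock.

### 4.2 The clock

For $w=(u,v,y)\in\mathbb R^{2+d_0}$ put

$$\Pi=(1-u^2)(1-v^2),\qquad\beta_\pm=\tfrac14(1\pm u)(1\pm v),\qquad\kappa=10^{-8}-10^{-4}\,y_1^2\,(1-\Pi^2)^N,$$

where $N$ is a large integer fixed in Appendix B.2. Let $g_\theta$ be the field

$$\dot u=(1-u^2)(-v+\kappa u),\qquad\dot v=(1-v^2)(u+\kappa v),\qquad\dot y=\beta_+P_\theta(y)-\beta_-y.\tag{2}$$

The point $(u,v)$ circles inside the square $[-1,1]^2$. It moves toward the boundary when $\kappa>0$ and away from it when $\kappa<0$. The searcher runs near the corner $(1,1)$ and is erased near the corner $(-1,-1)$. The factor $(1-\Pi^2)^N$ makes the clock ignore the searcher until the laps are long enough for the erasure to be reliable.

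We detect lingering through the functions

$$\gamma_\pm=\pm uv+\Pi^2-\tfrac12 .$$

One of them is positive near each corner, and both are positive near the center. Over a full lap near the boundary, both have negative averages.

**Lemma 4.3 (The clock stalls).** *There is $C_0$ such that the following holds for all $\theta\notin O$ and all small $\varepsilon$. Every $\varepsilon$-orbit of $g_\theta$ in $Q_{4/3}$ of duration $C_0\log(1/\varepsilon)$ contains an interval of length $\frac1{25}\log(1/\varepsilon)$ on which $\gamma_+\ge1/5$ throughout or $\gamma_-\ge1/5$ throughout.*

**Lemma 4.4 (The clock keeps running).** *For every $\theta\in O$ there are $w^*\in Q_1$ and $\varepsilon,C>0$ such that every $\varepsilon$-orbit of $g_\theta$ in $Q_{4/3}$ that starts at $w^*$ stays in $Q_{1.01}$ and satisfies $\int_s^t\gamma_\pm\le C-0.4(t-s)$ for all $s\le t$.*

### 4.3 The drift

Add a rotor $\xi\in\mathbb R^2$ and timers $z_+,z_-\in\mathbb R$, so that $d=d_0+6$. With $h=\|\xi\|^2$ and $\xi^\perp=(-\xi_2,\xi_1)$, the field $f_\theta$ is

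$$\dot\xi=(1-h)\xi+\xi^\perp,\qquad\dot w=h\,g_\theta(w)-(1-h)w,\qquad\dot z_\pm=r_\pm z_\pm,\tag{3}$$

where $r_\pm=6000\,h\,\gamma_\pm+1-h$.

**Proposition 4.5.**

1. *The origin is the only fixed point of $f_\theta$, and it is a hyperbolic saddle.*
2. *If $\theta\in O$, some point $x^*$ is trapped in $Q_{1.1}$.*
3. *There is $C_1$ such that, for $\theta\notin O$ and small $\delta$, every $\delta$-orbit in $Q_{4/3}$ of duration $C_1\log(1/\delta)$ contains an* alarm*. This is an interval on which, for one choice of sign, $r_\pm\ge1/2$ throughout and $\int r_\pm\ge20\log(1/\delta)$.*

*Proof.* (1) Since $\langle\dot\xi,\xi^\perp\rangle=h$, a fixed point has $\xi=0$, and then $w=0$ and $z_\pm=0$. The eigenvalues there are $1\pm i$, $-1$ and $1$.

For the other parts, note that along a $\delta$-orbit the radius $\varrho=\|\xi\|$ satisfies

$$|\dot\varrho-\varrho(1-\varrho^2)|\le\delta.\tag{4}$$

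(2) Let $x^*$ have $\xi=(1,0)$, $w=w^*$ and $z_\pm=0$. Adding $(1-t)^+(x^*-x(0))$ to an orbit moves it by at most $\delta$ and changes $\delta$ by a constant factor. So we may assume that it starts at $x^*$.

By (4), $h=1+O(\delta)$ at all times. While the orbit is in $Q_{4/3}$, its component $w$ is therefore an $O(\delta)$-orbit of $g_\theta$, and Lemma 4.4 applies. It gives $w\in Q_{1.01}$ and $\int_s^tr_\pm\le C'-(t-s)$. Variation of constants then gives $z_\pm=O(\delta)$. For small $\delta$, the orbit never leaves $Q_{1.05}$.

(3) On $Q_{4/3}$ we have $|\Pi|\le1$ and $|\gamma_\pm|\le3$, so $r_\pm\ge1/2$ when $h\le10^{-5}$. If this bound on $h$ holds throughout $[0,40\log(1/\delta)]$, that interval is an alarm.

Otherwise, by (4), $h=1+O(\delta)$ from some time $O(\log(1/\delta))$ onward. From then on $w$ is a $\sqrt\delta$-orbit of $g_\theta$. Lemma 4.3 gives an interval of length $\frac1{50}\log(1/\delta)$ on which one of $r_\pm$ is at least $1000$. This is an alarm. □

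### 4.4 Escaping during an alarm

**Lemma 4.6 (Amplification).** *Given $p,\alpha,D>0$ and $0<r_0\le r_1$, there are $\epsilon,c,T>0$ such that the following holds for all $\nu\ge1$ and $\sigma>0$. Let*

$$Z(k+1)=\Big(1+\frac{r(k)}\nu\Big)Z(k)+\frac{e(k)}\nu+\frac\sigma{\sqrt\nu}U(k+1)$$

*be real and adapted, where $r(k)\in[r_0,r_1]$ and $e(k)$ are adapted and $\mathbb E|e(k)|\le\epsilon\sigma$. Let $U$ be martingale differences bounded by $D$, with conditional variance at least $\alpha$. Then with probability at least $1-p$,*

$$|Z(k)|\ge c\,\sigma\prod_{j<k}\big(1+r(j)/\nu\big)\qquad\text{for all }k\ge T\nu .$$

We state the fast bound in the form that the applications need.

**Proposition 4.7.** *Let $\rho$ be positive and Lipschitz on $Q_{4/3}$, and let $D,\alpha>0$. There are $\epsilon,C>0$ such that the following holds for every $\mu$, all $n\ge n_0(\mu)$ and all $\theta\notin O$. Suppose that, before $T_e$,*

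- *$X$ satisfies (1) with $F=\rho f_\theta$ and $\mathbb E\|e(k)\|\le\epsilon(\mu n)^{-1/2}$;*
- *both timer coordinates of $U$ have conditional variance at least $\alpha$.*

*Then $\Pr[T_e\le C\nu\log n]\ge3/4$.*

*Proof.* Let $\rho_0=\min\rho$, $r_0=\rho_0/4$ and $C=C_1/\rho_0$. Let $r_1\ge r_0$ bound $\rho|r_\pm|$ on $Q_{4/3}$. Among the first $C\nu\log n$ steps, mark the multiples of $\lfloor\nu(\log n)/r_1\rfloor$. There are at most $2Cr_1+1$ marks.

From each mark, and for each sign, run an auxiliary timer $Z$. It starts at the value of the true timer and uses the same error and noise, but its rate is $\max\{r_0,(\rho r_\pm)(X(k))\}$. After $T_e$, continue it with rate $r_0$, no error and independent noise $\pm\sqrt\alpha$. Lemma 4.6 applies with $\sigma=(\mu n)^{-1/2}$, because $\sigma/\sqrt\nu=1/n$. Choose $p$ so that its conclusion holds for all auxiliary timers at once with probability at least $0.9$. This fixes $\epsilon$ independently of $\mu$.

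Suppose that this event occurs, that $X$ is tracked as in Lemma 3.2(1), and that $T_e>C\nu\log n$. After the time change, the tracking orbit is an $n^{-1/4}$-orbit of $f_\theta$ in $Q_{4/3}$ of duration at least $C_1\log n$. So it contains an alarm, on which $\int\rho r_\pm\,dt\ge5\log n$.

On the corresponding steps, the true rate $(\rho r_\pm)(X(k))$ is at least $r_0$, and its sum is at least $4\nu\log n$. At most $\nu\log n$ of this sum precedes the first mark in the alarm. From that mark to the end of the alarm, which takes more than $T\nu$ steps, the true and auxiliary timers agree. Hence the true timer reaches size $c\sigma n^2>5/4$, a contradiction. So $T_e\le C\nu\log n$ with probability at least $0.9-o(1)$. □

*Proof of Theorem 4.1.* For part 1, apply Proposition 4.7 with $\rho=\mu=1$ and $e=0$. Its hypotheses survive conditioning on the past, so we can repeat it on consecutive blocks of steps. Part 2 follows from Proposition 4.5(2) and Lemma 3.2(2). □

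## 5 From exit times to extinction times

A process that leaves a cube may come back. To make the exit permanent we add a bistable coordinate $x_0$, the *latch*, which watches the other coordinates without affecting them. For $x=(x_1,\dots,x_d)$ and a large integer $J$, define

$$H_i=\tfrac12f_{\theta,i}(2x)\prod_{1\le j\le d,\ j\ne i}(1-x_j^2)\quad(1\le i\le d),\qquad H_0=\sum_{i=1}^d\Big(\frac{7x_i}4\Big)^{2J}+x_0\Big(x_0+\frac12\Big).$$

Let $F_\theta$ be the field

$$\dot x_i=(1-x_i^2)H_i\qquad(0\le i\le d)\tag{5}$$

on $[-1,1]^{d+1}$. Then $2x$ follows $\rho f_\theta$ with $\rho=\prod_{j\ge1}(1-x_j^2)$. The output of the latch is the *fitness*

$$\chi(x_0)=\tfrac1{32}-\big(x_0+\tfrac12\big)^2 .$$

**Lemma 5.1 (Latch).** *For large $J$ the following hold.*

1. *If $\theta\in O$, some point is trapped by $F_\theta$ in the set where $|x_0+\frac12|\le0.1$ and $\|x\|_\infty\le0.55$. On this set $\chi\ge0.02$.*
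2. *Given $D,\alpha$, there are $\epsilon,C>0$ with the following property. Let $\theta\notin O$. Let a process in $[-1,1]^{d+1}$ satisfy (1) with $F=F_\theta$ and $\mathbb E\|e(k)\|\le\epsilon(\mu n)^{-1/2}$. Suppose that both timer coordinates of $U$ have conditional variance at least $\alpha$ whenever $\|x\|_\infty\le5/8$. Then for all fixed $K,\mu$ and large $n$, with probability at least $2/3$, we have $\chi\le-1/32$ throughout one of the mean-field time windows*
$$[0,K\log n]\qquad\text{and}\qquad[(K+C)\log n,\,(2K+C)\log n].$$

A population with negative fitness dies out quickly.

**Lemma 5.2 (Extinction).** *Let $V(k)\in\{0,\dots,n\}$ be adapted, with steps in $\{-1,0,1\}$. Let $\tau$ be a stopping time that is at most the hitting time of $0$. Suppose that for $k<\tau$, when $V(k)=j$, the conditional probabilities $p^\pm$ of the steps $\pm1$ satisfy*

$$p^-\ge(1+b)\,p^+\qquad\text{and}\qquad p^-\ge b\,j(n+1-j)/n^2\tag{6}$$

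*for a constant $b>0$. Then $\mathbb E[\tau]=O(n\log n)$, with a constant that depends only on $b$.*

Both lemmas are proved in Appendix C.

## 6 Warm-up Application: Coexistence in evolutionary games

### 6.1 Model: imitation dynamics

There are $\ell$ populations of $n$ agents, and each agent plays an action $s\in\{-1,+1\}$. Let $x_i$ be the mean action in population $i$. Action $s$ earns $s\,\pi_i$ there, where $\pi_i$ is a function of $\theta$ and the mean actions, with $|\pi_i|\le1/8$.

In each step we choose a uniform population and two independent uniform agents in it. The first agent adopts the action of the second with probability $\frac12$ plus the second agent's payoff minus its own. Thus $x_i$ moves by $\pm2/n$ with probability

$$\frac{1-x_i^2}{4\ell}\Big(\frac12\pm2\pi_i\Big),\tag{7}$$

and the mean field is the replicator equation. Let $\mathrm{ME}_n(\theta)$ be the maximum, over initial states, of the expected number of steps until some population is unanimous.

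### 6.2 Main result: imitation dynamics

**Theorem 6.1.** *There is a game whose payoffs form a polynomial family, such that $\mathrm{ME}_n(\theta)=\Theta(n\log n)$ uniformly for $\theta\notin O$, and $\mathrm{ME}_n(\theta)=e^{\Theta(n)}$ for each $\theta\in O$.*

*Proof.* Use the populations $0,\dots,d+1$. Let $q$ be the fraction of the last population that plays $+1$, and put $H_{d+1}=\chi(x_0)-q$. Set $\pi_i=\ell\mu H_i/2$, with $\mu$ small enough that $|\pi_i|\le1/8$. By (7), the process satisfies (1) with $F_i=(1-x_i^2)H_i$ and $e=0$. It also satisfies the variance condition of Lemma 5.1(2).

Two bounds hold for every $\theta$. From evenly split populations, an action can vanish only after each of its initial users has been chosen. This takes $\Omega(n\log n)$ steps with high probability. From any state, the last population loses its $+1$ players in consecutive steps with probability at least $\prod_{j=1}^{n-1}\frac{j(n-j)}{4\ell n^2}=e^{-O(n)}$, unless it is already unanimous. So $\Omega(n\log n)\le\mathrm{ME}_n\le e^{O(n)}$.

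Let $\theta\in O$. When $\chi\ge0.02$, the drift of $q$ is positive at $q=0.01$ and negative at $q=0.1$. With Lemma 5.1(1), this gives a point that is trapped in a compact subset of the open cube. Start at a nearest lattice point. Lemma 3.2(2) gives $\mathrm{ME}_n\ge e^{\Omega(n)}$.

Let $\theta\notin O$. While $\chi\le-1/32$ and $0<q<1$, the count $V=nq$ satisfies (6), by (7). From the start of each window in Lemma 5.1(2), stop when one of these two conditions fails. By Lemma 5.2 and Markov's inequality, for large $K$ the stopping time outlasts the window with probability at most $1/20$. So with probability at least $2/3-1/10$, the last population is unanimous within $O(n\log n)$ steps. This holds from every state, so $\mathrm{ME}_n=O(n\log n)$. □

## 7 Dichotomies for consensus times

### 7.1 Model: pairwise dynamics

**Definition 7.1.** A *pairwise dynamics* has a finite set of states, each colored red or blue, and a transition table

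$$R_\theta(\cdot\mid s,s')=(1-\theta)R_0(\cdot\mid s,s')+\theta R_1(\cdot\mid s,s'),$$

where $R_0$ and $R_1$ have rational entries. In each step, an updating agent and an observed agent are drawn independently and uniformly from $n$ agents. If their states are $s$ and $s'$, the updating agent draws its new state from $R_\theta(\cdot\mid s,s')$. We require that a red agent who observes a red agent stays red.

The *consensus time* is the first step at which all agents are red. We write $\mathrm{ME}_n(\theta)$ for its maximum expectation over initial configurations.

### 7.2 Questions and Results

Say that a set $O\subseteq[0,1]$ is the *slow phase of a uniform dichotomy* if some pairwise dynamics has the following two properties.

- There is $C$ such that $C^{-1}n\log n\le\mathrm{ME}_n(\theta)\le Cn\log n$ for all $n\ge2$ and all $\theta\notin O$.
- For each $\theta\in O$, $\mathrm{ME}_n(\theta)=e^{\Theta(n)}$.

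**Theorem 7.2 (Classification).** *A set $O\subseteq[0,1]$ is the slow phase of a uniform dichotomy if and only if it is effectively open.*

**Corollary 7.3.** *Each of the following holds for some pairwise dynamics with a uniform dichotomy.*

1. *The parameter $1/j$ is slow if and only if the $j$-th Turing machine halts. So no algorithm decides whether a given rational parameter is fast or slow.*
2. *The slow phase is $(\theta^*,1]$, where $\theta^*$ is not computable.*
3. *Every computable parameter is slow, and the fast phase has Lebesgue measure above $0.99$.*

*Proof.* For (1), list $\big(\frac1{j+1/2},\frac1{j-1/2}\big)$ when machine $j\ge1$ halts. For (2), let $1-\theta^*$ be the sum of $4^{-j}$ over the machines that halt. For (3), ask the $j$-th program for a rational approximation $a_j$, with error at most $2^{-j-9}$, to the real number that it may compute. If it answers, list $(a_j-2^{-j-8},a_j+2^{-j-8})$. These intervals cover all computable reals and have total length at most $1/128$. □

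In case (1), no computable function of $j$ bounds the population size at which a slow instance first exceeds $Cn\log n$. Otherwise we could decide halting by computing finitely many values $\mathrm{ME}_n(1/j)$.

### 7.3 Proof of Theorem 7.2

**Necessity.** We may take $C$ to be an integer. For each $n$, each initial configuration and each $k$, the probability that consensus takes more than $k$ steps is a computable rational polynomial in $\theta$. The expected consensus time is the sum of these polynomials over $k$. Hence $\theta\in O$ if and only if, for some $n\ge2$ and some configuration, a finite partial sum exceeds $Cn\log n$. This describes $O$ as a computably enumerable union of effectively open sets.

**The dynamics.** For sufficiency we implement (5). An agent cannot evaluate a polynomial of high degree from one observed bit, so we let every agent carry several samples of each frequency. Product states serve a similar purpose in work on computing real numbers with large populations [12].

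Write $x_{d+1}=\theta$. Let $m-2$ bound the degrees of $\chi,H_0,\dots,H_d$ as polynomials in $x_0,\dots,x_{d+1}$. A state consists of a color and of spins $s_{ij}\in\{\pm1\}$, for $0\le i\le d+1$ and $1\le j\le m$. It has $M=(d+2)m+1$ entries in all. For a polynomial $H$, let $\widehat H(s)$ be obtained by replacing each power $x_i^a$ with $s_{i,3}\cdots s_{i,a+2}$.

The updating agent picks one of its $M$ entries uniformly and changes only that entry. With $s'$ the observed state, the rules are as follows.

- A spin in row $i\le d$ is redrawn with mean
$$\psi_i(s')=\tfrac12(s'_{i1}+s'_{i2})+M\mu\,(1-s'_{i1}s'_{i2})\,\widehat H_i(s').$$
- A spin in row $d+1$ is redrawn with mean $\psi_{d+1}=\theta$.
- A red color turns blue with probability $1/2$ if $s'$ is blue, and otherwise stays red.
- A blue color turns red with probability $\frac12-\frac15\widehat\chi(s')$, which lies in $[0.05,0.95]$.

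One of the two terms of $\psi_i$ always vanishes, so $|\psi_i|\le1$ for small $\mu$. This is therefore a pairwise dynamics.

A bar denotes an average over the population. For $i\le d$ put $x_i=\frac12(\overline{s_{i1}}+\overline{s_{i2}})$. For a set $A$ of spin positions, define

$$\Delta_A=\overline{\textstyle\prod_{(i,j)\in A}s_{ij}}-\prod_{(i,j)\in A}x_i,\qquad\Delta=\max_A|\Delta_A|.$$

Thus $\Delta$ measures how far the spins of a random agent are from independent samples. The next lemma is proved in Appendix D.

**Lemma 7.4.** *There is $C_2$, independent of $\mu$ and $\theta$, such that for every initial configuration and all $k\ge0$ and $b\ge1$,*

$$\big(\mathbb E\,\Delta(k)^b\big)^{1/b}\le C_2\Big(\Delta(0)\,e^{-k/(2Mn)}+\sqrt{b/n}\Big).$$

Fix $\delta>0$ and take $b$ to be a small multiple of $n$. By Markov's inequality,

$$\Pr[\Delta(k)>\delta]\le e^{-\Omega(n)}\quad\text{if }\Delta(0)=O(1/n)\text{ or }k\ge2Mn\log n.\tag{8}$$

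The expected change of $x_i$ in one step is $(\overline{\psi_i}-x_i)/(Mn)$. Every monomial in $(1-s_{i1}s_{i2})\widehat H_i$ is a product of distinct spins. So $(x_0,\dots,x_d)$ satisfies (1) with $F=F_\theta$ and $\|e\|=O(\Delta)$.

The coordinate $x_i$ moves, by $\pm1/n$, with probability $(1-x_i\overline{\psi_i})/M$. When $|x_i|\le5/8$, this lies between $3/(8M)$ and $1/2$, which gives the variance condition of Lemma 5.1(2). None of these constants depends on $\mu$.

By Lemma 7.4, $\mathbb E\|e(k)\|\le C_3/\sqrt n$ for $k\ge2Mn\log n$, with $C_3$ independent of $\mu$. We now fix $\mu$ so small that also $C_3\sqrt\mu\le\epsilon$, with $\epsilon$ from Lemma 5.1(2).

Let $q$ be the fraction of blue agents. The count $nq$ moves up and down with probabilities

$$p^+=\frac{q(1-q)}{2M},\qquad p^-=\frac qM\Big(\frac12-\frac{\chi'}5\Big),\tag{9}$$

where $\chi'$ is the population average of $\widehat\chi$, so that $|\chi'-\chi(x_0)|\le2\Delta$.

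**Bounds for every $\theta$.** From an all-blue configuration every agent must update, so $\mathrm{ME}_n=\Omega(n\log n)$. From any configuration, the blue agents all turn red in consecutive steps with probability at least $n!/(20Mn)^n$. So $\mathrm{ME}_n\le e^{O(n)}$ uniformly in $\theta$, which also takes care of small $n$.

**The slow phase.** Let $\theta\in O$. Start with half of the agents blue. Choose the spins so that their empirical law is within $O(1/n)$ of the product law whose means are given by $\theta$ and by the trapped point of Lemma 5.1(1). Then $\Delta(0)=O(1/n)$.

By (9), the extended vector $(x_0,\dots,x_d,q)$ also satisfies (1) with $\|e\|=O(\Delta)$. The drift of $q$ is a positive multiple of $q(\chi/5-q/2)$. This is positive at $q=1/200$ when $\chi\ge0.02$, so the initial point is trapped in $\{q\ge1/200\}$. By (8), a union bound and Lemma 3.2(2), blue agents survive for $e^{\Omega(n)}$ steps with high probability.

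**The fast phase.** Let $\theta\notin O$, and start anywhere. After $\lceil2Mn\log n\rceil$ steps, the hypotheses of Lemma 5.1(2) hold. By (8), with probability $1-o(1)$ we have $\Delta\le10^{-3}$ throughout both of its windows.

While $\chi\le-1/32$ and $\Delta\le10^{-3}$, we have $\chi'\le-1/40$, and (9) implies (6). Apply Lemma 5.2 in each window, stopping when $q=0$ or when one of these conditions fails, and choose $K$ as in Theorem 6.1. All agents are then red within $O(n\log n)$ steps with probability at least $2/3-1/10-o(1)$. Restarting gives $\mathrm{ME}_n=O(n\log n)$, uniformly in $\theta\notin O$. □

## 8 Discussion

**Remark 8.1.** We compare these results with [22].

1. Theorem 4.1 keeps the local hypotheses of [22]: a smooth drift in fixed dimension, hyperbolic fixed points and nondegenerate noise. It gives up the Lyapunov function, and then the exit time can no longer be decided.
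2. For polynomial families, the criterion of [22] defines a semialgebraic set of parameters, with finitely many algebraic thresholds. In general, a slow phase can have infinitely many components and uncomputable endpoints.

The results also have limits.

1. The models are built for the purpose, and their state spaces and constants are very large. We prove nothing about the decidability of particular rules such as logit or majority dynamics.
2. Theorem 7.2 concerns dichotomies with a uniform constant in the fast phase. The proof of necessity uses this uniformity.
3. Our drifts are not gradients, so the results do not apply to stochastic gradient descent on a single objective.

## References

[1] G. Andrade, R. Frongillo, and G. Piliouras. No-regret learning in games is Turing complete. *EC*, 2023.

[2] D. Angluin, J. Aspnes, and D. Eisenstat. Fast computation by population protocols with a leader. *Distributed Computing*, 21, 2008.

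[3] E. Asarin and A. Bouajjani. Perturbed Turing machines and hybrid systems. *LICS*, 2001.

[4] J. Aspnes. Stochastic well-structured transition systems. arXiv:2512.20939.

[5] Y. Bakhtin. Noisy heteroclinic networks. *Probability Theory and Related Fields*, 150, 2011.

[6] J. Bausch, T. Cubitt, and J. Watson. Uncomputability of phase diagrams. *Nature Communications*, 12, 2021.

[7] M. Benaïm and J. Weibull. Deterministic approximation of stochastic evolution in games. *Econometrica*, 71, 2003.

[8] V. Blondel, O. Bournez, P. Koiran, and J. Tsitsiklis. The stability of saturated linear dynamical systems is undecidable. *Journal of Computer and System Sciences*, 62, 2001.

[9] M. Blondin, J. Esparza, and A. Kučera. Automatic analysis of expected termination time for population protocols. *CONCUR*, 2018.

[10] M. Branicky. Universal computation and other capabilities of hybrid and continuous dynamical systems. *Theoretical Computer Science*, 138, 1995.

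[11] M. Braverman, A. Grigo, and C. Rojas. Noise vs computational intractability in dynamics. *ITCS*, 2012.

[12] X. Huang and R. Huls. Computing real numbers with large-population protocols having a continuum of equilibria. *DNA*, 2022.

[13] R. Cardona, E. Miranda, and D. Peralta-Salas. Turing universality of the incompressible Euler equations and a conjecture of Moore. *International Mathematics Research Notices*, 2022.

[14] D. Chistikov, G. Lisowski, M. Paterson, and P. Turrini. Convergence of opinion diffusion is PSPACE-complete. arXiv:1912.09864.

[15] M. Faure and S. Schreiber. Quasi-stationary distributions for randomly perturbed dynamical systems. *Annals of Applied Probability*, 24, 2014.

[16] A. Gaunersdorfer. Time averages for heteroclinic attractors. *SIAM Journal on Applied Mathematics*, 52, 1992.

[17] D. Graça, M. Campagnolo, and J. Buescu. Computability with polynomial differential equations. *Advances in Applied Mathematics*, 40, 2008.

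[18] Y. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.

[19] E. Mossel. Consensus times for monotone aggregation dynamics. arXiv:2609.04468.

[20] J. Purcell, Z. Li, and T. Cubitt. Chaitin phase transition. Preprint, 2024.

[21] D. Richardson. Some undecidable problems involving elementary functions of a real variable. *Journal of Symbolic Logic*, 33, 1968.

[22] G. Schoenebeck and F.-Y. Yu. Escaping saddle points: from agent-based models to stochastic gradient descent. Manuscript.

[23] N. Shimizu and T. Shiraga. Phase transitions of best-of-two and best-of-three on stochastic block models. arXiv:1907.12212.

[24] E. Stone and P. Holmes. Random perturbations of heteroclinic attractors. *SIAM Journal on Applied Mathematics*, 50, 1990.

## A Proof of Lemma 3.2

Let $S(k)=\frac1n\sum_{j\le k}U(j)$.

(1) Put $x(t)=X(0)+\int_0^tF(X(\lfloor\nu s\rfloor))\,ds$. By Doob's inequality, over $k\le C\nu\log n$ the quantity $\max_k\|S(k)\|+\frac1\nu\sum_k\|e(k)\|$ has expectation $O(n^{-1/2}\log n)$. So it is at most $n^{-2/5}$ with probability $1-o(1)$. In that case $\|x(t)-X(\lfloor\nu t\rfloor)\|=O(n^{-2/5})$. Since $F$ is Lipschitz, also $\|\dot x-F(x)\|=O(n^{-2/5})$.

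(2) Fix $\delta'>0$. By Azuma's inequality and a union bound, for small $c$ the following has probability at least $1-e^{-cn}$: up to step $\nu(e^{cn}+1)$, every increment of $S$ over at most $\nu$ steps has norm at most $\delta'$. Let $\tilde S(t)$ interpolate linearly between the values $S(\nu j)$ at the integers $j$, and put

$$x(t)=X(0)+\int_0^t\big(F(X(\lfloor\nu s\rfloor))+e(\lfloor\nu s\rfloor)\big)\,ds+\tilde S(t).$$

If all errors are at most $\delta/2$, then $\|x(t)-X(\lfloor\nu t\rfloor)\|\le2\delta'+O(1/n)$ and $\|\dot x-F(x)\|\le\delta/2+O(\delta'+1/n)$. Take $\delta'$ small. □

## B Proofs for Section 4

### B.1 The searcher

*Proof of Lemma 4.2.* **A polynomial test.** Let $S$ be the set of triples $(a,b,c)$ with $c\ge1$ and $a<b$ such that $(a/c,b/c)$ is in the list defining $O$. Take $W$ from Theorem 3.3. For $\mathbf j=(j_0,a,b,c,\mathbf m)\in\mathbb Z^l$ put

$$R_0(\theta,\mathbf j)=j_0^2\Big((c\theta-a)(b-c\theta)-(b-a)^2\,W(a,b,c,\mathbf m)^2\Big).$$

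Since $(c\theta-a)(b-c\theta)\le(b-a)^2/4$, the bracket is positive exactly when $W=0$ and $a/c<\theta<b/c$. So $R_0\le0$ on $\mathbb Z^l$ if $\theta\notin O$, and $R_0$ is unbounded above on $\mathbb Z^l$ if $\theta\in O$.

**Real unknowns.** Take an integer $g>\deg R_0$. For $x=(x_0,\mathbf x)\in\mathbb R^{1+l}$, define the polynomial

$$R(\theta,x)=x_0^g\,R_0(\theta,\mathbf x/x_0)-1.$$

Let $\bar x$ be a nearest point of $\pi\mathbb Z^{1+l}$, and let $\zeta=(\sum_i\sin^2x_i)^{1/2}$. Then $\|x-\bar x\|\le\frac\pi2\zeta$. So for a large integer $B_0$ and $B=B_0(1+\|x\|^2)^g$, we have $|R(\theta,x)-R(\theta,\bar x)|\le B\zeta$ for all $x$ and all $\theta\in[0,1]$. Put $G=R-B^2\zeta^2$.

Suppose that $\theta\notin O$ and $0\le x_0\le4$. Then $\bar x_0\in\{0,\pi\}$, and in both cases $R(\theta,\bar x)\le-1$. Hence $G\le-1+B\zeta-B^2\zeta^2<0$. If instead $\theta\in O$, then $G\ge1$ near some point $(\pi,\pi\mathbf j)$.

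**One unknown.** Consider the curve

$$x_0(s)=4\sin^2s,\qquad x_i(s)=s\sin(s^{2i+1})\quad(1\le i\le l).$$

We claim that for any bounded open box $I_0\times\dots\times I_l$ with $I_0\subset(0,4)$, and all large $s_0$, the curve visits the box during $[s_0,s_0+2\pi]$.

There is a subinterval of length $\Omega(1)$ on which $x_0\in I_0$. Suppose that coordinates $0,\dots,i-1$ are in place on an interval of length $\Omega(s_0^{1-2i})$. There $s^{2i+1}$ increases by $\Omega(s_0)$, so $x_i$ takes every value in $[-s_0,s_0]$. Since $|x_i'|=O(s_0^{2i+1})$, we have $x_i\in I_i$ on a subinterval of length $\Omega(s_0^{-1-2i})$. The claim follows by induction.

Put $E(s)=s\,G(\theta,x(s))$. Then $E(0)=0$. On $s\ge0$, we have $E\le0$ if $\theta\notin O$, and $\sup E=\infty$ if $\theta\in O$.

**The differential equation.** Let $s^*\le\infty$ be the first positive $s$ with $E(s)=999$. On $[0,s^*)$ put $\omega=1/(1000-E)$ and $\eta=1/(1+s)$. Let $Y$ have the coordinates

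$$Y_1=\omega-10^{-3},\qquad\eta-1,\qquad\sin\varphi,\qquad\tfrac12(\cos\varphi-1),$$

where $\varphi$ ranges over the functions $s$, $s^{2i+1}$ and $x_0(s),\dots,x_l(s)$. All coordinates lie in $[-1,1]$ and vanish at $s=0$.

The derivative in $s$ of each coordinate is a rational polynomial in $(\theta,s,Y)$. For example, $\omega'=\omega^2E'$ and $\eta'=-\eta^2$. Since $s\eta=1-\eta$, multiplying by a high power $\eta^j$ removes $s$. So if

$$\dot s=\epsilon_0(1-\omega)\eta^j,\qquad s(0)=0,$$

then $\dot Y=P_\theta(Y)$ for a polynomial family $P_\theta$. A small rational $\epsilon_0$ gives the bounds on $P_\theta$. The function $s(t)$ is defined for all $t\ge0$ and increases to $s^*$. If $\theta\notin O$, then $0<\omega\le10^{-3}$ throughout. If $\theta\in O$, then $s^*<\infty$ and $\omega\to1$. □

### B.2 The clock

Let $\varepsilon\le10^{-20}$. Call an $\varepsilon$-orbit of $g_\theta$ in $Q_{4/3}$ *regular* on an interval if $1-u^2\ge\sqrt\varepsilon$ and $1-v^2\ge\sqrt\varepsilon$ there. Define its *amplitude* $L=-\log\Pi$. Regularity gives $\varepsilon\le e^{-L}$.

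On $Q_{4/3}$ we have $-2\cdot10^{-4}\le\kappa\le10^{-8}$, whatever $N$ is. By (2), a regular orbit satisfies

$$\big|\dot L-2\kappa(u^2+v^2)\big|\le4\sqrt\varepsilon,\qquad\text{and so}\qquad-10^{-3}\le\dot L\le5\cdot10^{-8}.\tag{10}$$

Put $a=\operatorname{artanh}u$, $b=\operatorname{artanh}v$ and $R=|a|+|b|$. Then $|\dot a+v|\le10^{-3}$ and $|\dot b-u|\le10^{-3}$. Also $L=2\log\cosh a+2\log\cosh b$, so $2R-3\le L\le2R$.

Let $\phi$ be the polar angle of $(a,b)$, so that $\dot\phi=(a\dot b-b\dot a)/(a^2+b^2)$. Since $R-1\le au+bv\le R$ and $R^2/2\le a^2+b^2\le R^2$, we obtain

$$1.9/L\le\dot\phi\le4.1/L\qquad\text{when }L\ge1000.\tag{11}$$

A *round* starts at a time $t_0$ with $\phi(t_0)\equiv3\pi/4\pmod{2\pi}$. Its three *stages* are the intervals on which $\phi-\phi(t_0)$ lies in $[0,\pi]$, $[\pi,2\pi]$ and $[2\pi,3\pi]$. The third stage of one round is the first stage of the next.

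**Lemma B.1.** *There is $L_*\ge2000$, independent of $N$, $\theta$ and $\varepsilon$, with the following property. Consider a round that starts with amplitude $L_0\ge L_*$. As long as the orbit is regular:*

1. *In the first stage, $y$ is within $10^{-3}$ of the segment from $0$ to $y(t_0)$.*
2. *In the second and third stages, $y$ is within $10^{-3}$ of $\{rY(\tau):0\le r\le1,\ \tau\ge0\}$.*
3. *A completed second stage contains an interval of length $L_0/16$ on which $u^2+v^2\ge1$, and on which $y$ is within $10^{-3}$ of $\{Y(\tau):\tau\ge L_0/20\}$.*

*Proof.* By (10), $L$ stays within 1% of $L_0$ for time $10L_0$. By (11), each stage lasts at most $2L_0$.

Also by (11), the orbit takes time at least $L_0/8$ to cross the sector $\phi\in[\pi/6,\pi/3]$, and the same holds for the opposite sector. In these sectors $|a|,|b|\ge R/3$. So $u^2+v^2\ge1$ in both, with $\beta_+\ge0.9$ in the former and $\beta_-\ge0.9$ in the latter.

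We have $\beta_+\beta_-=\Pi/16$, and $\beta_+-\beta_-=(u+v)/2$ has the sign of $a+b$. Hence $\beta_+\le e^{-0.49L_0}$ in the first and third stages, and $\beta_-\le e^{-0.49L_0}$ in the second.

In the first stage, therefore, $\dot y=-\beta_-y+O(e^{-0.49L_0})$, and

$$y(t)=e^{-\int_{t_0}^t\beta_-}\,y(t_0)+O(L_0e^{-0.49L_0}).\tag{12}$$

At the end $t_1$ of that stage the integral is at least $0.11L_0$, so $\|y(t_1)\|=O(e^{-0.11L_0})$.

In the second stage, $\dot y=\beta_+P_\theta(y)+O(e^{-0.49L_0})$. With $\tau(t)=\int_{t_1}^t\beta_+$, the path $Y(\tau(t))$ solves the same equation without error. Gronwall's inequality costs a factor of at most $e^{0.02L_0}$, so

$$\|y(t)-Y(\tau(t))\|=O(e^{-0.09L_0}).$$

During the last $L_0/16$ time units in the sector $[\pi/6,\pi/3]$, we have $\tau\ge0.9L_0/16\ge L_0/20$. In the third stage, the argument for (12) applies again. All implied constants depend only on $d_0$, so a large $L_*$ gives the three claims. □

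We now fix $N$ with $(1-e^{-4L_*})^N\le10^{-5}$. Then $\kappa\ge\frac12\cdot10^{-8}$ whenever $L\le2L_*$ or $|y_1|\le2\cdot10^{-3}$. Since $u^2+v^2\ge1-\Pi$, (10) gives

$$\dot L\ge5\cdot10^{-10}\quad\text{if }\Pi\le0.9\text{ and either }L\le2L_*\text{ or }|y_1|\le2\cdot10^{-3}.\tag{13}$$

We also need a *look-back property*. Suppose that $L(t)\ge2L_*$ and that the orbit is regular on $[t-10L(t),t]$. On this window $L$ is within 1% of $L(t)$, so $\phi$ increases by more than $4\pi$. Hence $t$ lies in the second or third stage of a round that starts in the window. The window also contains the first two stages of some round. Lemma B.1 applies to both rounds.

*Proof of Lemma 4.3.* Put $\Lambda=\log(1/\varepsilon)$ and $C_0=10^{10}$.

Suppose first that regularity fails at some time before $(C_0-1)\Lambda$. If we regard $\kappa$ as a given bounded function of time, the equations for $(u,v)$ are invariant under a quarter turn, which exchanges $\gamma_+$ and $\gamma_-$. So we may assume that $u\ge1-\sqrt\varepsilon$ at that time.

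For $0\le u\le1$ we have $|\dot u|\le3(1-u)+\varepsilon$. Hence $u\ge1-2\varepsilon^{1/4}$ for the next $\Lambda/12$ time units. During this period, $\dot v\ge0.1$ whenever $|v|\le0.9$. Apart from at most 18 time units, the period therefore consists of an initial interval with $v\le-0.9$ and a final interval with $v\ge0.9$, either of which may be empty. For small $\varepsilon$, one of them has length at least $\Lambda/25$. On it, one of $\pm uv$ is at least $0.8$, and the corresponding $\gamma_\pm$ is at least $0.3$.

Suppose now that the orbit is regular on $[0,(C_0-1)\Lambda]$, so that $L\le\Lambda$ there. Let $t\ge10\Lambda$ be in this interval. If $L(t)\ge2L_*$, then the look-back property, Lemma B.1(2) and Lemma 4.2 give $|y_1(t)|\le2\cdot10^{-3}$. By (13), after time $10\Lambda$ we therefore have $\dot L\ge5\cdot10^{-10}$ whenever $\Pi\le0.9$.

If $\Pi<0.9$ at some time in $[10\Lambda,11\Lambda]$, then $L$ grows at this rate from that time on. It exceeds $\Lambda$ before time $(C_0-1)\Lambda$, which is a contradiction. So $\Pi\ge0.9$ throughout $[10\Lambda,11\Lambda]$. There $|uv|\le0.1$, and $\gamma_\pm\ge-0.1+0.81-0.5>1/5$. □

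*Proof of Lemma 4.4.* Let $w^*=(-u_0,u_0,0)$, where $u_0\in(0,1)$ is chosen so that $L=2L_*$. A round starts at $w^*$. Choose $L_1\ge4L_*$ such that

$$(1-e^{-L_1})^N\ge0.9\qquad\text{and}\qquad Y_1(\tau)\ge0.95\ \text{ for all }\tau\ge L_1/25.$$

Put $\varepsilon=e^{-2L_1}$. The orbit is regular until $L$ first reaches $L_1$.

Until then, (13) keeps $L\ge2L_*$. Every time lies in the first stage of the initial round, or in the second or third stage of some round. Since $y(0)=0$, Lemma B.1 gives $\|y\|_\infty\le1.001$.

Suppose that $L$ first reaches $L_1$ at time $t$. By (10), $t\ge10L_1$. By the look-back property and Lemma B.1(3), the window $[t-10L_1,t]$ contains an interval of length $L_1/17$ on which

$$y_1\ge0.9,\qquad(1-\Pi^2)^N\ge0.9,\qquad u^2+v^2\ge1.$$

On this interval (10) gives $\dot L\le-10^{-4}$. Therefore

$$L(t)-L(t-10L_1)\le5\cdot10^{-7}L_1-10^{-4}L_1/17<0,$$

which contradicts the choice of $t$. So $2L_*\le L<L_1$ at all times, and the orbit stays in $Q_{1.01}$.

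Finally, $\big|\frac{d}{dt}\log(1-u^2)-2uv\big|\le2\cdot10^{-3}$ and $-L_1\le\log(1-u^2)\le0$. Hence $\big|\int_s^tuv\big|\le L_1/2+10^{-3}(t-s)$. Since $\Pi^2\le10^{-3}$, the bound on $\int\gamma_\pm$ follows. □

### B.3 Amplification

*Proof of Lemma 4.6.* By scaling, take $\sigma=1$. Let $G_k=\prod_{j<k}(1+r(j)/\nu)$. Write $Z=Z'+Z''$, where $Z'$ has the same initial value, rates and noise as $Z$, but no error term.

Fix $B\ge D$, and let $\tau$ be the first step with $|Z'|\ge B$. We have

$$\mathbb E[Z'(k+1)^2\mid\mathcal F(k)]\ge Z'(k)^2+\alpha/\nu.$$

If $\tau>0$, then $|Z'(k\wedge\tau)|\le(2+r_1)B$. Optional stopping gives $\mathbb E\tau\le(2+r_1)^2B^2\nu/\alpha$.

After $\tau$, the process $Z'(k)G_\tau/G_k$ is a martingale with total variance at most

$$\frac{D^2}\nu\sum_{j\ge1}(1+r_0/\nu)^{-2j}\le\frac{D^2}{2r_0}.$$

By the maximal inequality, for large $B$ it ever moves by $B/2$ with probability at most $p/3$. Then choose $T$ with $\Pr[\tau>T\nu]\le p/3$. Outside these two events, $|Z'(k)|\ge2cG_k$ for all $k\ge T\nu$, where $c=Be^{-r_1T}/4$.

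It remains to bound $Z''$. We have

$$\sup_k\frac{|Z''(k)|}{G_k}\le\frac1\nu\sum_{j\ge0}|e(j)|\,(1+r_0/\nu)^{-j-1},$$

and the right side has mean at most $\epsilon/r_0$. With $\epsilon=cr_0p/3$, it exceeds $c$ with probability at most $p/3$. □

## C Proofs for Section 5

*Proof of Lemma 5.1.* Write $A(x)=\sum_i(7x_i/4)^{2J}\ge0$. The equations for $x=(x_1,\dots,x_d)$ do not involve $J$ or $x_0$. So there is $t_*\in(0,1)$, independent of $J$ and $\theta$, such that a $1$-orbit with $\|x\|_\infty\ge0.62$ at some time has $\|x\|_\infty\ge0.6$ for the next $t_*$ time units. Since $\frac74\cdot0.55<1<\frac74\cdot0.6$, we can choose $J$ so that

$$A\le0.01\ \text{ when }\|x\|_\infty\le0.55,\qquad A\ge10/t_*\ \text{ when }\|x\|_\infty\ge0.6.$$

(1) Start at $x=x^*/2$ and $x_0=-1/2$. By Proposition 4.5(2) and a time change, for small $\delta$ all $\delta$-orbits that start nearby keep $\|x\|_\infty\le0.55$. Then $H_0\ge0.06$ at $x_0=-0.6$, and $H_0\le-0.03$ at $x_0=-0.4$. So $x_0$ stays between these two values.

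(2) By Lemma 3.2(1), with probability $1-o(1)$ an $n^{-1/3}$-orbit tracks the process until the end of the second window. Apply Proposition 4.7 to $2x$, starting at the end of the first window. With probability at least $3/4$, the process has $\|x\|_\infty>5/8$ at some time in $[K\log n,(K+C-1)\log n]$, for a suitable $C$. Assume both events.

If the process has $x_0\le-3/4$ throughout the first window, then $\chi\le-1/32$ there. Otherwise the orbit has $x_0\ge-0.76$ at some time in that window. Since $H_0>0$ near $x_0=-0.8$, the orbit keeps $x_0\ge-0.8$ afterward.

When the process has $\|x\|_\infty>5/8$, the orbit has $\|x\|_\infty\ge0.62$. For the next $t_*$ time units, $\dot x_0\ge2/t_*$ as long as $|x_0|\le0.8$. So $x_0$ exceeds $1/2$. Since $H_0>0$ near $x_0=1/2$ for every $x$, it stays above $1/2$. Hence $\chi\le-1/32$ throughout the second window. □

*Proof of Lemma 5.2.* By the first inequality in (6), $(1+b)^{V(k\wedge\tau)}$ is a supermartingale. So after a step from $j$ to $j-1$, the process returns to $j$ before $\tau$ with probability at most $1/(1+b)$. The expected number of such steps before $\tau$ is therefore at most $(1+b)/b$.

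By the second inequality in (6), the expected time spent at $j$ before $\tau$ is at most

$$\frac{1+b}{b^2}\cdot\frac{n^2}{j(n+1-j)}.$$

Summing over $1\le j\le n$ gives $O(n\log n)$. □

## D Proof of Lemma 7.4

For a spin position $a=(i,j)$, write $\psi_a=\psi_i$ and $x_a=x_i$. Let $m_A$ be the population average of $\prod_{a\in A}s_a$, and let $x_A=\prod_{a\in A}x_a$. The updating and observed agents are independent, so the expected change of $m_A$ in one step is

$$\frac1{Mn}\sum_{a\in A}\big(\overline{\psi_a}\,m_{A\setminus a}-m_A\big).$$

Each $x_i$ has expected change $(\overline{\psi_i}-x_i)/(Mn)$, including the constant $x_{d+1}=\theta$. It changes by at most $1/n$. So the expected change of $x_A$ is given by the same formula with $x$ in place of $m$, up to $O(n^{-2})$. Subtracting gives

$$\Delta_A(k+1)=\Big(1-\frac{|A|}{Mn}\Big)\Delta_A(k)+\frac1{Mn}\sum_{a\in A}\overline{\psi_a}\,\Delta_{A\setminus a}(k)+\frac{\zeta_A(k+1)}n+O(n^{-2}).$$

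Here $|\overline{\psi_a}|\le1$, and the $\zeta_A$ are martingale differences. Their bound and the implied constant depend only on $M$.

We argue by induction on $|A|$, starting from $\Delta_\emptyset=0$. Solving the recursion expresses $\Delta_A(k)$ as a sum of four terms.

- The initial value contributes at most $\Delta(0)e^{-k/(Mn)}$.
- The martingale differences have deterministic weights whose squares sum to $O(1/n)$. By Azuma's inequality, their contribution has $L^b$ norm $O(\sqrt{b/n})$.
- The remainders contribute $O(1/n)$.
- By induction and Minkowski's inequality, the terms $\Delta_{A\setminus a}$ contribute an $L^b$ norm of at most
$$\frac Cn\sum_{j<k}e^{-(k-1-j)/(Mn)}\Big(\Delta(0)e^{-j/(2Mn)}+\sqrt{b/n}\Big)=O\Big(\Delta(0)e^{-k/(2Mn)}+\sqrt{b/n}\Big).$$

Summing over the finitely many sets $A$ proves the lemma. □
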